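\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\clom}{\overline{\Omega}}
\newcommand{\res}{\,\llcorner\,}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\title{Optimal compliance-location for the Stokes system:\\ screens and branched transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} We place $n$ possibly overlapping balls of radius $r_n$ in a bounded Lipschitz domain of $\R^d$, $d\geq2$, filled with an incompressible medium, so as to minimize the compliance under a $C^1$ force $f$ with $\curl f\not\equiv0$. When $nr_n^{d-1}$ has a finite positive limit we compute the $\Gamma$-limit, with no assumption on the arrangement of the balls. It is a free discontinuity problem for the pressure, with a surface energy given by a cell formula. In the plane the optimal centres concentrate on a countable union of curves, and in simply connected domains a price on the number of balls leads to a branched transport problem for $\curl f$. For larger balls of vanishing total volume we find the asymptotics of the minimum and the limit density of the centres, which is proportional to $|\curl f|^{1/2}$ for $d=2,3$. For a small fixed total volume the least compliance has order $n^{-4/d}$, whereas well separated balls give at least $cn^{-2/d}$.

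\bigskip

{\bf Math Subject Classification numbers:} 49J45, 49Q10, 49Q20, 76D07, 76S05.

\section{Introduction}\label{sec1}

Asymptotic location problems ask how a large number of small resources should be spread over a region. The usual answer is a density: the $\Gamma$-limit is a functional on measures which only sees their absolutely continuous part. This happens for the average distance from $n$ points \cite{BJR} and from a long connected set \cite{MT}. Buttazzo, Santambrogio and Varchon \cite{BSV} brought the question into shape optimization. They fixed a membrane on $n$ balls of radius $\alpha n^{-1/d}$, found the $\Gamma$-limit of the compliance at the scale $n^{-2/d}$, and conjectured that the best arrangements are regular grids. They also asked what happens for smaller radii.

The state equation in \cite{BSV} is scalar. Here we study the same location problem for the Stokes system
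\begin{equation}\label{stokes}
-\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega\setminus\Sigma,\qquad u=0\quad\text{on }\Sigma\cup\partial\Omega,
\end{equation}
where $\Sigma$ is a union of $n$ balls of radius $r_n$ and the compliance is $\int f\cdot u$. One may think of an incompressible elastic body held by rigid pins, or of a viscous fluid whose motion is to be suppressed by obstacles.

The answer is of a different kind from the scalar one. A ball can act by its own drag, but it can also join other balls in a screen which sustains a jump of the pressure. The two mechanisms compete when the balls are just enough to cover a hypersurface of finite area, that is when $nr_n^{d-1}\to L\in(0,\infty)$. Our main result, Theorem \ref{main}, gives the $\Gamma$-limit in this regime in every dimension. The limit involves a discontinuous pressure and one function $K$, the least permeability of a screen with a given number of balls per unit area.

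Suppose that $\curl f\not\equiv0$. In dimension two no part of the optimal distribution is diffuse: it is carried by a rectifiable set of infinite length (Theorem \ref{minimizers}). If the balls have a price and $\Omega$ is simply connected, the limit is a branched transport problem in the sense of \cite{Xia,BW}. The transported mass is $\curl f$, and the cost of carrying a small amount $s$ has order $s\sqrt{|\log s|}$ (Corollary \ref{branched}). In higher dimension the corresponding limit is an energy of cohesive fracture type, as in \cite{BBB}, and screens must appear when $L$ is large. Section \ref{sec5} uses the main theorem to treat larger balls, up to the volume constraint of \cite{BSV} with small $\alpha$. There regular grids miss the optimum by a power of $n$. None of this bears on the scalar conjecture of \cite{BSV}.

The subject is close to homogenization in perforated domains. Periodic obstacles lead to the laws of Darcy and Brinkman \cite{Tar,All}, and periodic sieves were studied in \cite{Con,All}. Non-periodic configurations have been treated under dilution or randomness assumptions, see for instance \cite{Hil,GH}. As stressed in \cite{GH}, clusters are hard to handle, because there is no maximum principle and the Stokes capacity is not subadditive. In our problem clusters cannot be excluded, since the optimizers are made of them. Branched transport and cohesive energies have been obtained before as limits of phase field models \cite{OS,CFI} and, in the first case, of the Ginzburg--Landau functional \cite{CGOS}. We know of no earlier derivation from a location problem.

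Our substitute for the maximum principle is a chain rule for the pressure, formula \eqref{chain}, which gives compactness for arbitrary configurations. We combine it with several known ideas. Adding a sparse auxiliary set of balls comes from \cite{MT,BSV}, although here a uniform grid is not enough and we use a dyadic structure inspired by \cite{Alb,Xia}. The lower bound follows the blow-up method of \cite{FM}, the subtraction of diverging constants is in the spirit of \cite{Fri}, and the sampling on a shifted grid is as in \cite{Cha}. The random selection in Lemma \ref{sparse} is Maurey's empirical method.

Like the function $\theta$ of \cite{BSV}, the function $K$ is not computed explicitly. Section \ref{sec4} proves that it is convex and finds its order of growth at $0$. We do not consider the case $nr_n^{d-1}\to0$.

\section{Locating balls in an incompressible medium}\label{sec2}

Throughout the paper $d\geq2$, $\Omega\subset\R^d$ is a bounded open set with Lipschitz boundary, $f\in C^1(\R^d;\R^d)$, and $X$ is a closed cube containing $\clom$ in its interior. By $\curl f$ we mean $(\partial_if_j-\partial_jf_i)_{i<j}$. Unless otherwise stated, the constants $c,C>0$ depend only on these data. A \emph{flow} is a smooth divergence-free vector field.

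For a closed set $\Sigma$ the compliance is
$$\CC(\Sigma,f,\Omega)=\sup\left\{2\int f\cdot v-\int|\nabla v|^2\ :\ v\text{ flow with compact support in }\Omega\setminus\Sigma\right\}.$$
The maximizer $u$ in the $H^1$ closure of these flows solves \eqref{stokes} for some pressure $p$, and $\CC=\int f\cdot u=\int|\nabla u|^2$. The number $\CC^{1/2}$ is the best constant in $\int f\cdot v\leq\CC^{1/2}\|\nabla v\|_2$. Hence it is a seminorm in $f$ which vanishes on gradients, and it does not increase when $\Sigma$ grows.

Let $\A(n,r)$ be the class of families of $n$ closed balls of radius $r$ with centres $x_i\in X$, not necessarily distinct. We use the same letter for a family and for its union, and we call $nr^{d-1}$ the \emph{size} of the family. The problem
\begin{equation}\label{prob}
\min\left\{\CC(\Sigma,f,\Omega):\Sigma\in\A(n,r_n)\right\}
\end{equation}
has a solution. Indeed a test flow stays admissible when the centres move slightly, so $\CC$ is lower semicontinuous in the centres.

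Assume that $nr_n^{d-1}\to L\in(0,\infty)$. Let $\M_L$ be the set of positive measures of mass $L$ on $X$, with the weak* topology, and put $\mu_\Sigma=\frac Ln\sum_i\delta_{x_i}$. We define on $\M_L$
$$F_n(\mu)=\begin{cases}r_n^{-1}\,\CC(\Sigma,f,\Omega)&\text{if }\mu=\mu_\Sigma,\ \Sigma\in\A(n,r_n),\\ +\infty&\text{otherwise.}\end{cases}$$

The limit requires a cell problem. A \emph{screen of density at most $\sigma$} consists of a period $\ell>0$, a height $H>0$, and a family of closed unit balls which is invariant under $\ell\Z^{d-1}\times\{0\}$ and has at most $\sigma\ell^{d-1}$ balls per period. Its \emph{permeability} is the least $k\in[0,\infty]$ such that
\begin{equation}\label{perm}
\left(\int_{(0,\ell)^{d-1}\times\{0\}}v_d\right)^2\leq k\,\ell^{d-1}\int_{(0,\ell)^{d-1}\times(-H,H)}|\nabla v|^2
\end{equation}
for all periodic flows $v$ on $\{|x_d|\leq H\}$ which vanish near the balls. The integral on the left is the \emph{flux} of $v$, and it is the same at every height. If the screen is dilated so that the balls have radius $r$, then \eqref{perm} holds on the dilated cell with $rk$ in place of $k$. For $\sigma>0$ we set
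$$K(\sigma)=\inf\left\{\text{permeability of a screen of density at most }\sigma\right\},$$
and $K(0)=+\infty$. For $0<\sigma\leq1$ we also put
$$\Lambda(\sigma)=\begin{cases}1+|\log\sigma|&\text{if }d=2,\\1&\text{if }d\geq3,\end{cases}\qquad k_0(\sigma)=\frac{\Lambda(\sigma)}{\sigma}.$$
By Theorem \ref{teoK} below, $K$ is finite and convex on $(0,\infty)$. It decreases strictly up to a point $\sigma_*\in(0,\infty)$ and vanishes from there on, and it is comparable to $k_0$ near $0$. Moreover
$$\kappa=\lim_{\sigma\to0}\frac1{\sigma K(\sigma)}$$
exists, with $\kappa=0$ if $d=2$ and $0<\kappa<\infty$ if $d\geq3$.

The limit pressures belong to $GBV(\Omega)$, the class of measurable $p:\Omega\to\R$ whose truncations $p^{(N)}=\max\{-N,\min\{p,N\}\}$ are in $BV_{loc}(\Omega)$; see \cite[Chapter 3 and Section 4.5]{AFP}. Such a function has an approximate gradient $\nabla p$, a Cantor variation $|D^cp|$, and a countably rectifiable jump set $J_p$ with one-sided approximate limits $p^\pm\in[-\infty,\infty]$. We write
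$$[p]=|p^+-p^-|,\qquad m_p=|\nabla p-f|\,\lcal^d+|D^cp|.$$
Let $A_N(p)$ be the set of points where $p$ has an approximate limit in $(-N,N)$. The measure $m_p$ is concentrated on $\bigcup_NA_N(p)$ and coincides with $|Dp^{(N')}-f\lcal^d|$ on $A_N(p)$ for $N'\geq N$. It vanishes on sets which are $\sigma$-finite for $\haus^{d-1}$.

For a finite measure $\mu$, let $\sigma_\mu$ be the density of its absolutely continuous part with respect to $\haus^{d-1}\res J_p$. We define
\begin{gather}
E(p,\mu)=\frac1\kappa\int_\Omega\left(\frac{dm_p}{d\mu}\right)^2d\mu+\int_{J_p}[p]^2K(\sigma_\mu)\,d\haus^{d-1},\notag\\
F(\mu)=\inf\left\{E(p,\mu):p\in GBV(\Omega)\right\},\label{defF}
\end{gather}
with $\infty\cdot0=0$. The first term is $+\infty$ unless $m_p\ll\mu$. For $d=2$ it stands for the constraint $m_p=0$. It is a Darcy energy, while the second term is the energy dissipated in the screens.

\begin{teo}\label{main}
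Let $d\geq2$, let $\Omega$ be bounded and Lipschitz, let $f\in C^1$, and let $nr_n^{d-1}\to L\in(0,\infty)$. Then $F_n$ $\Gamma$-converges to $F$ on $\M_L$. The infimum in \eqref{defF} is attained whenever it is finite.
\end{teo}

Since $\M_L$ is compact, this has the usual consequences:
\begin{itemize}
\item the minimum in \eqref{prob}, divided by $r_n$, tends to $\min_{\M_L}F$, which is finite by Lemma \ref{dyadic};
\item if $\Sigma_n$ solves \eqref{prob}, every limit point of $\mu_{\Sigma_n}$ minimizes $F$.
\end{itemize}

Before describing the minimizers we record what finite energy implies. Let $\psi(0)=0$, $\psi(s)=s\sqrt{\Lambda(s)}$ for $0<s\leq1$, and $\psi(s)=1$ for $s\geq1$. This function is nondecreasing and concave, hence subadditive. For all $s,\sigma\geq0$,
\begin{equation}\label{psiK}
\psi(s)\leq C\left(s^2K(\sigma)+\sigma\right).
\end{equation}
This is obvious if $\sigma\geq c\psi(s)$. Otherwise, for $c$ small, it follows from $K(\sigma)\geq ck_0(\psi(s))$ and from $\Lambda(\psi(s))\geq\Lambda(s)/2$ for $s\leq1$. So if $E(p,\mu)<\infty$, the measure
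$$\pi_p=m_p+\psi([p])\,\haus^{d-1}\res J_p$$
is finite. Apply the slicing theorems for $BV$ functions \cite[Section 3.11]{AFP} to the truncations of $p$. Almost every line in a given direction $e$ meets finitely many jumps larger than $1$, and between them the variation of $p^{(N)}$ is bounded independently of $N$. Thus $p$ has locally bounded variation on almost every line, and $[p]<\infty$ a.e.\ on $J_p$. The subadditivity of $\psi$ and Fubini's theorem then give
\begin{equation}\label{slice}
\int_W\psi\left(\Big|p(z+he)-p(z)-\int_0^hf(z+te)\cdot e\,dt\Big|\right)dz\leq h\,\pi_p(W_h)
\end{equation}
whenever the closed $h$-neighbourhood $W_h$ of $W$ lies in $\Omega$. Here we used that $m_p=0$ if $d=2$ and $\psi(s)\leq s$ if $d\geq3$.

\begin{teo}\label{minimizers}
Suppose that $\curl f\not\equiv0$ in $\Omega$. Then $\min_{\M_L}F>0$ for every $L$. Let $\mu$ be a minimizer and let $E(p,\mu)=F(\mu)$.
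\begin{enumerate}
\item If $d=2$, then $\mu=\sigma_\mu\haus^1\res J_p$ with $0<\sigma_\mu\leq1/2$ a.e. The set $J_p$ has infinite length in every open subset of $\Omega$ on which $\curl f\not\equiv0$.
\item If $d\geq3$ and $L$ is large enough, depending on $f$ and $\Omega$, then $\mu(J_p)>0$. In particular $\mu$ is not absolutely continuous.
\end{enumerate}
\end{teo}

\begin{proof}
We first show that $\curl f=0$ in any ball $U\subset\Omega$ with $m_p(U)=0$ and $\haus^{d-1}(J_p\cap U)<\infty$. Consider the squares in $U$ with a vertex $z$ and sides $he_i,he_j$. The points $z$ for which the boundary of the square meets $J_p$ form a set of measure $O(h)$. For almost every other $z$ the circulation of $f$ vanishes, by slicing. Letting $h\to0$ we get $\partial_if_j=\partial_jf_i$ in $U$.

If $E(p,\mu)=0$, then $m_p=0$ and $\sigma_\mu\geq\sigma_*$ on $J_p$, so $J_p$ has finite measure. This is impossible by the previous remark. Hence $\min F>0$. Note also that $\sigma_\mu>0$ a.e.\ on $J_p$, because the energy is finite.

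Let $d=2$. The same remark gives the claim on the length. Since $E(p,\mu)>0$, there is a subset of $J_p$ of positive finite length where $\sigma_\mu<\sigma_*$. The measure $\mu-\min\{\sigma_\mu,\sigma_*\}\haus^1\res J_p$ has no effect on $E(p,\mu)$. If it were not zero, we could move its mass to that subset and strictly decrease the energy. Finally, $\sigma_*\leq1/2$ by Theorem \ref{teoK}.

Let $d\geq3$. Cut $X$ into $k^d$ equal cubes, cover their boundaries with balls, and add in each cube the family of \eqref{dyadic2} with $\beta=1$. The total size is at most $Ck$. Constant forces do no work in a closed cell, so the compliance is at most $Crk^{-3}$. Hence $\min F\leq CL^{-3}$ for large $L$.

Now suppose that $\mu(J_p)=0$, so that $\haus^{d-1}(J_p)=0$. Fix a compactly supported flow $v$ in $\Omega$ with $\int f\cdot v=1$. Then
$$1=\int v\cdot d\big(f\lcal^d-Dp^{(N)}\big)\leq\|v\|_\infty\Big(m_p(\Omega)+\int_{\{|p|\geq N\}}|f|\Big).$$
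So $m_p(\Omega)\geq c$, and $E(p,\mu)\geq m_p(\Omega)^2/(\kappa L)\geq c/L$. This is a contradiction for large $L$.
\end{proof}

If the constraint on $n$ is replaced by a price $\tau>0$, the measure $\mu$ can be eliminated. Set
$$\varphi_\tau(s)=\min_{\sigma\geq0}\left\{s^2K(\sigma)+\tau\sigma\right\}.$$
This function is nondecreasing. It is comparable to $\psi$, by \eqref{psiK} and the choices $\sigma=\psi(s)$ and $\sigma=\sigma_*$. It is subadditive, because $R=1/K$ is superadditive (Theorem \ref{teoK}) and $(s_1+s_2)^2/(R_1+R_2)\leq s_1^2/R_1+s_2^2/R_2$.

\begin{cor}\label{branched}
As $r\to0$, the minimum of $r^{-1}\CC(\Sigma,f,\Omega)+\tau nr^{d-1}$ over all $n$ and all $\Sigma\in\A(n,r)$ tends to
\begin{equation}\label{cohesive}
\inf_{p\in GBV(\Omega)}\left\{2\sqrt{\tau/\kappa}\;m_p(\Omega)+\int_{J_p}\varphi_\tau([p])\,d\haus^{d-1}\right\}.
\end{equation}
If $d=2$ and $\Omega$ is simply connected, this number equals
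\begin{equation}\label{bt}
\inf\left\{\int_\Gamma\varphi_\tau(s)\,d\haus^1\ :\ \dv\big(s\,\mathbf t\,\haus^1\res\Gamma\big)=\curl f\ \text{ in }\Omega\right\},
\end{equation}
where $\Gamma\subset\Omega$ is countably rectifiable, $\mathbf t$ is a unit tangent field and $s\geq0$ is integrable on $\Gamma$.
\end{cor}

\begin{proof}
For fixed $p$, pointwise minimization shows that the expression in \eqref{cohesive} is the infimum of $E(p,\mu)+\tau\mu(X)$ over finite measures $\mu$. The sizes of the optimal families are bounded, by Lemma \ref{dyadic}. At an arbitrarily small price we may add balls, or mass, so that the limit size is positive. The first claim then follows from Theorem \ref{main}.

Let $d=2$. On a simply connected Lipschitz domain, the competitors in \eqref{bt} are exactly the measures $(Dp-f\lcal^2)^\perp$ with $p\in SBV(\Omega)$ and $\nabla p=f$, and then $s=[p]$. It remains to see that \eqref{cohesive} does not change when $GBV$ is replaced by $SBV$.

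Let $p$ have finite energy. By the coarea formula there are levels $t\to\infty$ for which $\{|p|>t\}$ has bounded perimeter and $\{|p|=t\}$ is negligible. Extend $g=f1_{\{|p|>t\}}$ by zero to $X$. It is bounded in $BV$ and tends to $0$ in $L^1$. Let $g_k$ be its averages on the dyadic squares of generation $k$, with $g_{-1}=0$. Then $a_k=\|g_k-g_{k-1}\|_1\leq C\min\{\|g\|_1,2^{-k}\}$, with $C$ depending on $p$.

On each such square, with centre $z$, put $w_k(y)=(g_k-g_{k-1})\cdot(y-z)$. The series $w=\sum_kw_k$ converges in $BV$, so $w\in SBV$ and $\nabla w=g$. By subadditivity and Jensen's inequality,
$$\int_{J_w}\psi([w])\,d\haus^1\leq C\sum_k2^k\psi(2^{-k}a_k),$$
which tends to $0$ as $t\to\infty$ by dominated convergence. Thus $p^{(t)}+w\in SBV(\Omega)$ has gradient $f$, and its energy exceeds that of $p$ by at most $o(1)$.
\end{proof}

\section{Proof of the $\Gamma$-convergence theorem}\label{sec3}

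We first build the auxiliary families of balls, then prove the $\Gamma$-$\liminf$ inequality, and finally the $\Gamma$-$\limsup$ inequality. The properties of $K$ are used from Lemma \ref{local} on. Their proofs in Section \ref{sec4} rely only on Lemmas \ref{sparse} and \ref{flat} and on formulas \eqref{interior}--\eqref{rest}.

All balls have radius $r$. A \emph{plate} is a closed $(d-1)$-dimensional rectangle $S$, and $|S|$ is its area. For a function $g\geq0$ we denote by $g^*(y)$ the supremum of $g$ over the points at distance less than $r$ from $y$.

\begin{lem}\label{sparse}
Let $S$ be a plate and $0<\beta\leq1$, and suppose that $h=r\beta^{-1/(d-1)}$ does not exceed the shortest side of $S$. Let $U=S\times(0,h)$ be the slab on either side of $S$.
\begin{enumerate}
\item There is a family of size at most $\beta|S|$, centred on $S$, such that every $w\in H^1(U)$ vanishing on it satisfies
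$$\int_Sw^2\leq Crk_0(\beta)\int_U|\nabla w|^2.$$
\item Let $g:S\to[0,\infty]$ be Borel and $a=\int_S\min\{1,g^*\}$. There is a family of size at most $\beta|S|+Ca$, centred on $S$, such that every $w\in H^1(U)$ vanishing on it satisfies
$$\Big(\int_Sg|w|\Big)^2\leq Cra\Lambda(\beta)\int_U|\nabla w|^2.$$
\end{enumerate}
\end{lem}

\begin{proof}
Cut $S$ into rectangles with sides in $[h,2h]$ and put a ball at the centre of each. Cut each rectangle into at most $C/\beta$ cells $S_j$, of diameter less than $r$ and sides at least $cr$.

Let $B$ be the part of $U$ above one rectangle and $\bar w$ the mean of $w$ on $B$. We have $|w(y)-\bar w|\leq C\int_B|\nabla w(z)||y-z|^{1-d}dz$. For $y\in\overline B$ we also have
$$\int_B(r+|y-z|)^{2-2d}dz\leq Cr^{2-d}\Lambda(\beta).$$
Hence the mean of $w$ on a subset of $B$ of diameter at most $Cr$ and measure at least $cr^d$ differs from $\bar w$ by at most $C(r^{2-d}\Lambda(\beta))^{1/2}\|\nabla w\|_{L^2(B)}$. Apply this to the part of the ball in $B$, where $w=0$, and to $S_j\times(0,r)$. The trace inequality on the latter box gives
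\begin{equation}\label{cell}
\int_{S_j}w^2\leq Cr\Lambda(\beta)\int_B|\nabla w|^2.
\end{equation}
Summing over the cells proves the first claim.

Let $g_j=\min\{1,\sup_{S_j}g\}$, so that $\sum_jg_j|S_j|\leq a$. Consider the Hilbert space of the functions in $H^1(U)$ vanishing on the first family, with norm $\|\nabla w\|_2$. By \eqref{cell}, the functionals $I_j(w)=\int_{S_j}w$ satisfy $\|I_j\|^2\leq Cr\Lambda(\beta)|S_j|$. Let $b_j\in\{0,1\}$ be independent random variables with means $g_j$. Then
$$\mathbb E\Big\|\sum_j(g_j-b_j)I_j\Big\|^2\leq\sum_jg_j\|I_j\|^2\leq Cra\Lambda(\beta),\qquad\mathbb E\sum_jb_jr^{d-1}\leq Ca.$$
Some outcome of positive probability satisfies both bounds with $3C$ in place of $C$. Cover with one more ball each cell having $b_j=1$. These include all the cells with $g_j=1$. If $w$ vanishes on all the balls, then
$$\int_Sg|w|\leq\sum_jg_jI_j(|w|)=\sum_j(g_j-b_j)I_j(|w|),$$
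and the second claim follows.
\end{proof}

\begin{cor}\label{facets}
Let $S_1,\dots,S_m$ be plates such that no point lies in more than $C$ of them. Let $g_k\geq0$ be bounded and a.e.\ continuous on $S_k$, and let $a>\sum_k\int_{S_k}\psi(g_k)$. For small $r$ there is a family of size at most $Ca$, centred on the plates, such that every flow $v$ on $\R^d$ vanishing on it satisfies
$$\Big(\sum_k\int_{S_k}g_k|v|\Big)^2\leq Cra\int|\nabla v|^2.$$
\end{cor}

\begin{proof}
Taking upper Riemann sums, we may assume that each plate is cut into rectangles $S$ on which $g_k$ is a constant $g>0$. If $g\geq1$ we cover $S$. If $g<1$ we use the first part of Lemma \ref{sparse} with $\beta=\psi(g)\geq g$. Since $g^2k_0(\beta)\leq\psi(g)$, we get $(g\int_S|v|)^2\leq Cr\psi(g)|S|\int_U|\nabla v|^2$. For small $r$ the slabs $U$ have bounded overlap, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

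The next family absorbs small volume forces. In the plane a uniform grid would lose a factor $|\log r|$.

\begin{lem}\label{dyadic}
Let $Q$ be a closed unit cube and $0<\beta\leq1$. For $r$ small, depending only on $\beta$ and $d$, there is a family of size at most $C\beta$, centred in $Q$, such that
$$\Big(\int_Qg\cdot v\Big)^2\leq Crk_0(\beta)\,\langle g\rangle^2\int_Q|\nabla v|^2,\qquad\langle g\rangle=\|g\|_\infty+\|g\|_\infty^{3/4}|Dg|(Q^\circ)^{1/4},$$
for every bounded $BV$ field $g$ and every flow $v$ on $Q$ vanishing on the balls.
\end{lem}

\begin{proof}
Choose $m$ with $2^{-m}\leq r^{2/5}<2^{1-m}$. For $0\leq k\leq m$, let $\Gamma_k$ be the union of the boundaries of the dyadic cubes of side $2^{-k}$. It consists of $d(2^k+1)$ unit plates. Apply the first part of Lemma \ref{sparse} to each of them with $\beta_k=\beta2^{-k}(k+1)^{-2}$, taking the slabs inside $Q$. The total size is at most $C\beta$. For small $r$ the slabs of generation $k$ have thickness at most $r/\beta_k\leq2^{-k}$, so
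$$2^{-k}\int_{\Gamma_k}|v|^2\leq C(k+1)^3rk_0(\beta)\int_Q|\nabla v|^2.$$

Let $g_k$ be the dyadic averages of $g$, with $g_{-1}=0$. By the Poincar\'e inequality in $BV$ and interpolation, $\|g-g_k\|_2\leq\|g-g_k\|_4\leq C2^{-k/4}\langle g\rangle$. Since $\dv v=0$, on a cube $Z$ with centre $z$ and outer normal $\mathbf n$ we have $\int_Zv=\int_{\partial Z}(y-z)\,v\cdot\mathbf n$. Therefore
\begin{align*}
\Big|\int_Q(g_k-g_{k-1})\cdot v\Big|&\leq C\|g_k-g_{k-1}\|_2\,2^{-k/2}\|v\|_{L^2(\Gamma_k)}\\
&\leq C2^{-k/4}(k+1)^{3/2}\langle g\rangle\sqrt{rk_0(\beta)}\,\|\nabla v\|_2,
\end{align*}
which is summable in $k$. For the remainder $g-g_m$ use
$\|v\|_2\leq C2^{-m/2}\|v\|_{L^2(\Gamma_m)}+C2^{-m}\|\nabla v\|_2$ and $2^{-5m/4}\leq\sqrt r$.
\end{proof}

By scaling, if $Q$ has centre $x$ and side $\rho$ and $r/\rho$ is small, a family of size at most $C\beta\rho^{d-1}$ gives
\begin{equation}\label{dyadic2}
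\Big(\int_Q(g-g(x))\cdot v\Big)^2\leq Crk_0(\beta)\rho^{d+3}\Lip(g)^2\int_Q|\nabla v|^2
\end{equation}
for all Lipschitz fields $g$ on $Q$.

\begin{lem}\label{flat}
Let $S\subset\{x_d=0\}$ be a plate, $\sigma>0$ and $k>K(\sigma)$. There are $H>0$ and, for small $r$, a family of size at most $\sigma|S|+O(r)$, within distance $O(r)$ of $S$, such that
$$\Big(\int_Sv_d\Big)^2\leq rk|S|\int_{S\times(-Hr,Hr)}|\nabla v|^2$$
for every flow $v$ on $S\times[-Hr,Hr]$ which vanishes near the balls.
\end{lem}

\begin{proof}
Dilate by $r$ a screen of density at most $\sigma$, height $H$ and permeability less than $k$. Let $S'$ be the largest plate made of whole periods in the interior of $S$. Keep the balls which meet $S'\times[-Hr,Hr]$, and cover $\overline{S\setminus S'}\times[-Hr,Hr]$ with $O(r^{2-d})$ further balls. An admissible $v$ vanishes near the lateral boundary of $S'\times[-Hr,Hr]$, so it extends periodically from this box. Average the extension over the translations by the periods of the screen. This keeps the flux, does not increase the Dirichlet integral, and produces a flow to which \eqref{perm} applies.
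\end{proof}

We now come to the estimates on the pressure. For a solution of the Stokes system put $M_t(x)^2=t^{-d}\int_{B(x,t)}|\nabla u|^2$. If the equations hold in $B(x,t)$, the interior Schauder estimates \cite[Chapter IV]{Gal} give
\begin{equation}\label{interior}
|\nabla u(x)|+t|\nabla p(x)|\leq CM_t(x)+Ct\qquad(t\leq1).
\end{equation}
If $f=0$ the last term is absent and $t$ is arbitrary.

Let $\delta$ be the distance from $\Sigma$, and let $\chi=\min\{1,(\delta/t-1)^+\}$. For $T\in C^2(\R)$ the equation $\nabla p=f+\Delta u$ gives, across the balls as well,
\begin{gather}
\nabla\big(\chi T(p)\big)=\chi T'(p)f+\dv\big(\chi T'(p)\nabla u\big)+\mathcal R,\label{chain}\\
\mathcal R=T(p)\nabla\chi-T'(p)\,\nabla u\,\nabla\chi-\chi T''(p)\,\nabla u\,\nabla p.\label{rest}
\end{gather}
By \eqref{interior}, the last term of $\mathcal R$ is controlled by the dissipated energy, whatever the geometry of $\Sigma$.

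Until the end of Proposition \ref{liminf} we fix $\Sigma_n\in\A(n,r_n)$ with $\mu_{\Sigma_n}\deb\mu$ and $F_n(\mu_{\Sigma_n})$ bounded. We denote by $(u_n,p_n)$ the solutions of \eqref{stokes}, extended by zero. Passing to a subsequence,
$$r_n^{-1}|\nabla u_n|^2\lcal^d\deb\xi\quad\text{on }X,$$
and we set $\lambda=\mu+\xi+\lcal^d\res X$. Note that $\nabla u_n\to0$ in $L^2$ and that $nr_n^d\to0$.

\begin{lem}\label{compact}
The following facts hold.
\begin{enumerate}
\item If $\|T_n\|_{C^2(\R)}\leq1$, then $T_n(p_n)$ is precompact in $L^1(\Omega)$, and every limit $w$ satisfies $|Dw|\leq C\lambda$ in $\Omega$.
\item If $Z\subset\Omega$ is an open box and $c_n$ is a median of $p_n$ on $Z$, then
$$\limsup_n\int_Z\min\{1,|p_n-c_n|\}\leq C\diam(Z)\lambda(Z).$$
\item Along a subsequence there are a countable partition $(\Omega_j)$ of $\Omega$, constants $a_n^j$ and $p\in GBV(\Omega)$ such that $p_n-a_n^j\to p^j$ a.e.\ in $\Omega$, where $p^j=p$ on $\Omega_j$ and $|p^j|=\infty$ elsewhere. The truncations of $p^j$ are in $BV(\Omega)$. For every $m$ and every $T\in C^2_c(\R)$, with $T(\pm\infty)=0$,
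\begin{equation}\label{partial}
\Big|D\sum_{j\leq m}T(p^j)\Big|\leq C\|T\|_{C^2}\,\lambda.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Use \eqref{chain} with $t=r_n$, and put $w_n=\chi T_n(p_n)$. By \eqref{interior}, on compact subsets of $\Omega$ and for large $n$,
$$|\mathcal R|\leq C\big(r_n^{-1}1_{\{\delta<2r_n\}}+r_n^{-1}M_{r_n}^2+r_n\big).$$
The weak* limits of the right-hand side are at most $C(\mu+\xi)$. So $\nabla w_n$ is the sum of a term bounded in $L^1_{loc}$ and the divergence of a term tending to $0$ in $L^2$. On balls compactly contained in $\Omega$, both $w_n$ and $\nabla w_n$ are thus precompact in $W^{-1,q}$ for $1<q<d/(d-1)$. The Ne\v cas inequality $\|w\|_q\leq C(\|w\|_{W^{-1,q}}+\|\nabla w\|_{W^{-1,q}})$ makes $w_n$ precompact in $L^q$ there. Since $w_n$ is bounded and $w_n-T_n(p_n)\to0$ in $L^1$, we get the compactness. The bound on $|Dw|$ follows by passing to the limit in \eqref{chain}.

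Every limit $w$ of $\arctan(p_n-c_n)$ has $0$ as a median on $Z$. So $\int_Z|w|\leq C\diam(Z)|Dw|(Z)$, which gives the second claim.

For the third, enumerate the open dyadic cubes $Z_j\subset\Omega$ and let $a_n^j$ be a median of $p_n$ on $Z_j$. By the first claim and a diagonal argument, $p_n-a_n^j$ converges a.e.\ to some $p^j:\Omega\to[-\infty,\infty]$ with $\arctan p^j\in BV(\Omega)$. We may also assume that all the differences $a_n^j-a_n^k$ converge in $[-\infty,\infty]$. Put $\Omega_j=\{|p^j|<\infty\}$. Up to null sets, $\Omega_j$ and $\Omega_k$ coincide if $a_n^j-a_n^k$ is bounded, and are disjoint otherwise.

The second claim gives $|Z_j\setminus\Omega_j|\leq C\diam(Z_j)\lambda(Z_j)$. Summing over finer and finer generations shows that the sets $\Omega_j$ cover almost all of $\Omega$. Keep one index in each class of mutually bounded constants, and put $p=p^j$ on $\Omega_j$.

If $T\in C_c^2(\R)$, the functions $T(\cdot-a_n^j)$, $j\leq m$, have disjoint supports for large $n$. The first claim, applied to their sum, gives \eqref{partial}. Letting $m\to\infty$ we get $|DT(p)|\leq C\|T\|_{C^2}\lambda$. By a cut-off this extends to $T=\arctan$, and so $p\in GBV(\Omega)$.
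\end{proof}

From now on $Q$ denotes a closed cube with centre $x$, side $\rho$ and two faces orthogonal to a unit vector $\nu$. We write $Q^\ve$ for the concentric open cube of side $(1-\ve)\rho$, where $0<\ve<1/4$. For $\gamma:\R\to\R$ we put
$$P_\gamma(y)=f(x)\cdot(y-x)+\gamma\big((y-x)\cdot\nu\big).$$
The next lemma turns the balls in a cube where $p_n$ is close to some $P_\gamma$ into a competitor for the cell problem.

\begin{lem}\label{local}
Let $Q\subset\Omega$, $0<\beta\leq1$ and $0<s<\infty$. Let $\gamma_n$ be monotone functions whose oscillation on $[t-r_n,t+r_n]$ tends to $0$ for a.e.\ $t$. Assume that
\begin{gather*}
\limsup_n\int_Q\min\{1,|p_n-P_{\gamma_n}|\}\leq\ve\beta\rho^d,\\
\liminf_n\big|\gamma_n\big((1-\ve)\rho/2\big)-\gamma_n\big(-(1-\ve)\rho/2\big)\big|\geq s.
\end{gather*}
Then
\begin{multline}\label{key}
s\,K\Big((1+C\ve)\frac{\mu(Q)}{\rho^{d-1}}+C\beta\Big)^{1/2}\\
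\leq(1+C\ve)\Big(\frac{\xi(Q)}{\rho^{d-1}}\Big)^{1/2}+C\sqrt{\Lambda(\beta)}\Big(\sqrt\beta+\frac{\rho^2}{\sqrt\beta}\Big).
\end{multline}
\end{lem}

\begin{proof}
Let $g_n=|\nabla u_n|+|p_n-P_{\gamma_n}|$ outside $\Sigma_n$, and $g_n=+\infty$ on $\Sigma_n$. The set $\{\delta\leq2r_n\}$ has measure $o(1)$. Outside it, by \eqref{interior}, $g_n^*$ exceeds $|p_n-P_{\gamma_n}|$ by at most $CM_{2r_n}+Cr_n$ plus the local oscillation of $\gamma_n$. These terms tend to $0$ in measure. Hence $\limsup_n\int_Q\min\{1,g_n^*\}\leq\ve\beta\rho^d$. For large $n$ we can therefore choose a concentric cube $Q_n$, of side $\ell_n\in((1-\ve)\rho,\rho)$, with
$$\int_{\partial Q_n}\min\{1,g_n^*\}\leq3\beta\rho^{d-1}.$$

Take the balls of $\Sigma_n$ which meet $Q_n$. Add on each face of $Q_n$ the family given by the second part of Lemma \ref{sparse}, with the slab inside $Q_n$. Add also the family of \eqref{dyadic2} for $Q_n$. Repeat all these balls with period $\ell_n$ in the directions orthogonal to $\nu$. For large $n$ we obtain a dilated screen with cell $Q_n$, whose density is at most the argument of $K$ in \eqref{key}.

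Let $v$ be an admissible flow for this screen, with flux $\Phi$. It vanishes near $\Sigma_n\cap Q_n$, so \eqref{stokes} gives
$$\int_{Q_n}f\cdot v=\int_{Q_n}\nabla u_n:\nabla v+\int_{\partial Q_n}\big(p_n\,v\cdot\mathbf n-\partial_{\mathbf n}u_n\cdot v\big).$$
Put $s_n=\gamma_n(\ell_n/2)-\gamma_n(-\ell_n/2)$. The contributions of $\gamma_n$ on opposite lateral faces cancel by periodicity, so
$$\int_{\partial Q_n}P_{\gamma_n}v\cdot\mathbf n=\int_{Q_n}f(x)\cdot v+s_n\Phi.$$
Combining the two identities,
\begin{align*}
|s_n\Phi|&\leq\int_{Q_n}|\nabla u_n||\nabla v|+\int_{\partial Q_n}g_n|v|+\Big|\int_{Q_n}(f-f(x))\cdot v\Big|\\
&\leq\sqrt{r_n}\Big(\sqrt{\xi(Q)}+o(1)+C\sqrt{\beta\Lambda(\beta)\rho^{d-1}}+C\sqrt{k_0(\beta)\rho^{d+3}}\Big)\|\nabla v\|_{L^2(Q_n)}.
\end{align*}
This bounds the permeability of the screen. Since $\liminf_n|s_n|\geq s$, the definition of $K$ gives \eqref{key}.
\end{proof}

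We shall use two standard facts on Radon measures. The first is Morse's covering theorem \cite[Theorems 5.51 and 5.52]{AFP}. If each point of a set is the centre of arbitrarily small closed cubes of a family, with any orientations, then a disjoint subfamily covers almost all of the set; moreover, measures can be differentiated along such cubes.

The second concerns a finite measure $\eta$ and $\haus^{d-1}$-a.e.\ point $x\in J_p$, with normal $\nu$:
\begin{equation}\label{tangent}
\rho^{1-d}\eta(x+\rho\,\cdot)\deb\sigma_\eta(x)\,\haus^{d-1}\res\nu^\perp\qquad\text{as }\rho\to0.
\end{equation}
It follows by differentiating $\eta$ along the $C^1$ hypersurfaces which cover $J_p$. The next lemma plays the same role away from the jumps.

\begin{lem}\label{profile}
Let $w\in BV_{loc}(\Omega)$ be bounded and $G=Dw-f\lcal^d$. For $|G|$-a.e.\ $x$ at which $w$ has an approximate limit $\tilde w(x)$, and for every $\ve$, there is a sequence of cubes $Q$ centred at $x$, with $\rho\to0$, having the following properties. If $b=\rho^{1-d}|G|(Q)$, then $b\to0$, $\rho^2/b\to0$, and
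$$|G|(Q\setminus Q^\ve)\leq C\ve|G|(Q),\qquad\int_Q|w-P_\gamma|\leq\ve^2b\rho^d.$$
Here $\gamma(t)=c_Q+\rho^{1-d}|G|(Q\cap\{(y-x)\cdot\nu<t\})$ and $c_Q\to\tilde w(x)$.
\end{lem}

\begin{proof}
Take $\nu=\frac{dG}{d|G|}(x)$. At $|G|$-a.e.\ point we have $\liminf_{\rho\to0}\rho^{-d}|G|(Q)>0$, which gives $\rho^2/b\to0$. The points where $b\not\to0$ form a $\sigma$-finite set for $\haus^{d-1}$. Among the points where $w$ has an approximate limit, $|G|$ does not charge such sets \cite[Proposition 3.92]{AFP}.

Consider the sides $\rho_k=(1-2\ve)^k\rho_0$, with $\rho_0$ chosen so that $|G|$ charges the boundary of none of the corresponding cubes $Q_k$. We have $|G|(Q_{k+1})\geq(1-2\ve)^{d+1}|G|(Q_k)$ for infinitely many $k$, since otherwise $|G|(Q_k)=O(\rho_k^{d+1})$. For these $k$ the first inequality holds.

Let $w'(y)=w(y)-f(x)\cdot(y-x)$. We may assume that $x$ is a Lebesgue point of $dG/d|G|$, and we know that $\rho^{d+1}=o(|G|(Q))$. Hence the measure $Dw'-\nu|G|$ has total variation $o(|G|(Q))$ on $Q$. By the Poincar\'e inequality on the sections orthogonal to $\nu$, the function $w'$ differs from its sectional means by $o(b\rho^d)$ in $L^1(Q)$. The increments of these means differ from those of $\gamma$ by $o(b)$. This proves the second inequality for a suitable $c_Q$. Since $b\to0$, it forces $c_Q\to\tilde w(x)$.
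\end{proof}

\begin{prop}\label{liminf}
The function $p$ of Lemma \ref{compact} satisfies $E(p,\mu)\leq\xi(\Omega)$. Consequently $\Gamma\text{-}\liminf_nF_n\geq F$.
\end{prop}

\begin{proof}
We begin with the jumps. Let $x\in J_p$ satisfy \eqref{tangent} for $\mu$, $\xi$ and $\lambda$. Fix $\ve$, $\beta$ and $0<s<s'<[p](x)$. Let $Z^\pm$ be the two open boxes left in $Q$ after removing the slab $\{|(y-x)\cdot\nu|\leq\ve\beta\rho/4\}$, and let $c_n^\pm$ be medians of $p_n$ on them. By \eqref{tangent}, $\lambda(Z^\pm)=o(\rho^{d-1})$. So Lemma \ref{compact} gives
\begin{equation}\label{halves}
\limsup_n\int_{Z^\pm}\min\{1,|p_n-c_n^\pm|\}=o(\rho^d).
\end{equation}
For small $\rho$, the step functions $\gamma_n$ equal to $c_n^\pm$ on the two half-lines thus satisfy the first assumption of Lemma \ref{local}.

For a.e.\ pair $(y,y')$ we have $\lim_n|p_n(y)-p_n(y')|\geq|p(y)-p(y')|$, the limit being infinite if the points lie in different sets $\Omega_j$. For small $\rho$ the right-hand side exceeds $s'$ on at least half of $Z^+\times Z^-$. Together with \eqref{halves} this gives $\liminf_n|c_n^+-c_n^-|\geq s$.

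So \eqref{key} holds. Let first $\rho\to0$, then $\beta,\ve\to0$, and then $s\to[p](x)$. We get $[p]^2K(\sigma_\mu)\leq\sigma_\xi$ at $x$. Hence
\begin{equation}\label{jumpbound}
\int_{J_p}[p]^2K(\sigma_\mu)\,d\haus^{d-1}\leq\xi(J_p).
\end{equation}

For the diffuse part we shall prove that
\begin{equation}\label{geomean}
m_p\leq\sqrt\kappa\,\zeta,\qquad\text{where }\zeta=\Big(\frac{d\mu}{d\lambda}\,\frac{d\xi}{d\lambda}\Big)^{1/2}\lambda.
\end{equation}
Fix $j$ and $N$. Let $w$ be the truncation of $p^j$ at level $N+2$, and $G=Dw-f\lcal^d$. Take a point $x\in A_N(p^j)$ where Lemma \ref{profile} applies and where the derivatives $\mu'$ and $\xi'$ of $\mu$ and $\xi$ with respect to $|G|$ exist and are finite. This is the case for $|G|$-a.e.\ point of $A_N(p^j)$.

On small cubes $|P_\gamma|\leq N+1$, so $\min\{1,|p^j-P_\gamma|\}\leq|w-P_\gamma|$. For small $\ve$, Lemma \ref{local} therefore applies with $\gamma_n=a_n^j+\gamma$, $\beta=\ve b$ and $s=(1-C\ve)b$. Moreover $\rho^2\leq\beta$ eventually. Put $m_\ve=(1+C\ve)\mu'+C\ve$. Dividing \eqref{key} by $\sqrt b$ we find
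$$(1-C\ve)\sqrt{bK(m_\ve b)}\leq(1+C\ve)\sqrt{\xi'+o(1)}+C\sqrt{\ve\Lambda(\ve b)}.$$
If $d\geq3$, letting $b\to0$ and then $\ve\to0$ gives $1\leq\kappa\mu'\xi'$. If $d=2$, we divide by $\sqrt{|\log b|}$ and let $b\to0$. This gives $c\leq C\ve m_\ve$, which is false for small $\ve$, and so $|G|(A_N(p^j))=0$. In both cases $|G|\leq\sqrt\kappa\,\zeta$ on $A_N(p^j)$.

It remains to pass from the functions $p^j$ to $p$. Take $T\in C_c^2(\R)$ with $|T'|\leq1$ and $T(t)=t$ on $[-N,N]$. Let $B$ be the union of the approximate discontinuity sets of the functions $\arctan p^j$. It is $\sigma$-finite for $\haus^{d-1}$.

Outside $B$, by the chain rule in $BV$, the measure $DT(p^j)-T'(p^j)f\lcal^d$ is concentrated on $\bigcup_{N'}A_{N'}(p^j)$ and is bounded there by $\sqrt\kappa\,\zeta$. These sets are disjoint for different $j$, since they consist of density points of $\Omega_j$. On $B$ we use \eqref{partial}. So the partial sums over $j$ are bounded by the fixed measure $\sqrt\kappa\,\zeta+C\|T\|_{C^2}\lambda\res B$. The same then holds for their weak limit $DT(p)-T'(p)f\lcal^d$. The variation of this limit equals $m_p$ on $A_N(p)$, and $m_p(B)=0$. This proves \eqref{geomean}.

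Since $m_p(J_p)=0$, \eqref{geomean} shows that the first term of $E(p,\mu)$ is at most $\xi(\Omega\setminus J_p)$. Adding \eqref{jumpbound} gives $E(p,\mu)\leq\xi(\Omega)\leq\lim_nF_n(\mu_{\Sigma_n})$.
\end{proof}

We turn to the upper bound. We first treat pressures defined beyond $\clom$.

\begin{prop}\label{construction}
Let $\Omega'$ be open with $\clom\subset\Omega'\subset X$. Let $p\in GBV(\Omega')$ and a finite measure $\mu$ have finite energy $E$ on $\Omega'$, and let $\eta>0$. There are finitely many disjoint cubes $Q_i\subset\Omega'$, of side less than $\eta$, with the following property. For all small $r$ there is a family $\Sigma$ with
$$\CC(\Sigma,f,\Omega)\leq r(E+\eta),$$
made of families of size at most $\mu(Q_i)+o(1)$ centred in the cubes $Q_i$, and of one more family of size at most $\eta$.
\end{prop}

\begin{proof}
Write $\pi=\pi_p$, and let $\mathcal E$ be the energy regarded as a measure on $\Omega'$. In this proof the constants may depend on $\pi(\Omega')$. Fix a small $\ve$.

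\emph{Choice of the cubes.} We claim that $\pi$-a.e.\ $x$ is the centre of arbitrarily small cubes $Q$ with $\pi(Q)>0$ for which there is a step function $\gamma$, with $N$ jumps of the same height $s$, such that
\begin{gather}
\pi(Q\setminus Q^\ve)\leq C\ve\pi(Q),\qquad\int_Q\psi(|p-P_\gamma|)\leq C\ve^2\rho\,\pi(Q),\label{good1}\\
Ns^2\rho^{d-1}K\Big(\frac{\mu(Q)}{N\rho^{d-1}}\Big)<\mathcal E(Q)+\ve\pi(Q).\label{good2}
\end{gather}
At a.e.\ point of $J_p$ we take $N=1$ and $\gamma$ with values $p^\pm(x)$. The claim then follows from \eqref{tangent} for $\pi$, $\mu$ and $\mathcal E$, and from the continuity of $K$ at $\sigma_\mu(x)>0$. If $d=2$ there are no other points to consider.

If $d\geq3$ and $x\in A_{N'}(p)$, we use Lemma \ref{profile} with $w=p^{(N'+2)}$. The measures $\pi$ and $|G|$ agree on $A_{N'}(p)$, and we may assume that $x$ is a density point of this set for both. Let $N=\lceil\ve^{-2}\rceil$. Replace the monotone function of that lemma by a staircase with $N$ distinct steps of height $s=b/N$, at mean distance at most $2b/N$ from it. This gives \eqref{good1}.

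Let $a=\frac{dm_p}{d\mu}(x)$, which lies in $(0,\infty)$ for $m_p$-a.e.\ $x$. Then $\mu(Q)/\pi(Q)\to1/a$ and $\mathcal E(Q)/\pi(Q)\to a/\kappa$. The argument of $K$ in \eqref{good2} tends to $0$. So the left-hand side is equivalent to $|G|(Q)^2/(\kappa\mu(Q))$, hence to $\pi(Q)a/\kappa$. This gives \eqref{good2}.

By the covering theorem, finitely many disjoint such cubes $Q_i$, of sides $\rho_i<\ve$, satisfy $\pi(\Omega'\setminus\bigcup_iQ_i)<\ve$. We denote their data by $x_i,N_i,s_i,P_i$. The compact set $W=\clom\setminus\bigcup_iQ_i^\ve$ has $\pi(W)\leq C\ve$.

\emph{A piecewise affine pressure.} Take a cubic grid of small step $h<\min\{\ve,\min_i\rho_i\}$. On the cell with centre $z$ put $q_h(y)=p(z)+f(z)\cdot(y-z)$. Across the face $S$ between the cells with centres $z$ and $z+he$, the jump of $q_h$ is at most
$$g_S=\Big|p(z+he)-p(z)-\int_0^hf(z+te)\cdot e\,dt\Big|+Ch^2.$$
Average over the translations of the grid. By \eqref{slice}, the mean of $\sum_{S\cap W\neq\emptyset}\psi(g_S)|S|$ is at most $C\pi(W_{Ch})+Ch^{-1}\psi(Ch^2)$, which is at most $C\ve$ for small $h$. The mean of $\int_{Q_i}\psi(|q_h-p|)$ tends to $0$ with $h$, because translations are continuous in measure. So we can fix a grid with
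$$\sum_{S\cap W\neq\emptyset}\psi(g_S)|S|\leq C\ve,\qquad\int_{Q_i}\psi(|q_h-P_i|)\leq C\ve^2\rho_i\pi(Q_i)\quad\text{for all }i.$$
Next choose concentric cubes $Q_i'$, strictly between $Q_i^\ve$ and $Q_i$, with
$$\int_{\partial Q_i'}\psi(|q_h-P_i|)\leq C\ve\pi(Q_i).$$
We may require that $\partial Q_i'$ meets the jump sets of $q_h$ and $P_i$ in a negligible set. Put $q=P_i$ on $Q_i'$ and $q=q_h$ elsewhere.

\emph{The balls.} Let $v$ be a flow with compact support in $\Omega$. Since $\int v\cdot dDq=0$,
\begin{multline}\label{split}
\Big|\int f\cdot v\Big|\leq\sum_{i,k}s_i\Big|\int_{S_{ik}}v\cdot\nu_i\Big|+\sum_{S\cap W\neq\emptyset}g_S\int_S|v|\\
+\sum_i\int_{\partial Q_i'}|q_h-P_i||v|+\Big|\int_\Omega(f-\nabla q)\cdot v\Big|.
\end{multline}
Here the $S_{ik}$ are the sections of $Q_i'$, at most $N_i$ in number, on which $P_i$ jumps.

On each $S_{ik}$ we put the family of Lemma \ref{flat} with $\sigma=\mu(Q_i)/(N_i\rho_i^{d-1})$ and a constant close enough to $K(\sigma)$. For small $r$ the slabs are disjoint. By \eqref{good2} and the Cauchy--Schwarz inequality, the first term in \eqref{split} is at most $\sqrt{r(E+C\ve)}\,\|\nabla v\|_2$.

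By Corollary \ref{facets}, a family of size $C\ve$ bounds the next two terms by $C\sqrt{r\ve}\,\|\nabla v\|_2$.

Finally, the field $g=(f-\nabla q)1_\Omega$ is $O(\rho_i)$ on $Q_i'$ and $O(h)$ elsewhere. So $\|g\|_\infty\leq C\ve$ and $|Dg|(X)\leq C$. Lemma \ref{dyadic} on $X$, with $\beta=\ve$, bounds the last term by $C\sqrt{rk_0(\ve)}\,\ve^{3/4}\|\nabla v\|_2$, using a family of size $C\ve$. Since $k_0(\ve)\ve^{3/2}\to0$, a small $\ve$ gives the result.
\end{proof}

\begin{prop}\label{limsup}
For every $\mu\in\M_L$ we have $\Gamma\text{-}\limsup_nF_n(\mu)\leq F(\mu)$.
\end{prop}

\begin{proof}
Let $E(p,\mu)<\infty$. We first free a little mass. If $\mu-\sigma_\mu\haus^{d-1}\res J_p$ is not zero, we multiply this part of $\mu$ by a factor slightly less than $1$. Otherwise we do the same on a subset of $J_p$, of positive finite measure, on which $[p]$ and $1/\sigma_\mu$ are bounded. In both cases we get $\mu'\leq\mu$ with $\mu'(X)<L$, such that $\mu'$ and $E(p,\mu')$ are as close as we wish to $\mu$ and $E(p,\mu)$.

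Next we enlarge the domain. Since $\Omega$ is Lipschitz, there is a smooth vector field, supported inside $X$ and transversal to $\partial\Omega$, which generates diffeomorphisms $\Phi_t$ with $\Phi_t(\clom)\subset\Omega$ for small $t>0$. Put
\begin{gather*}
\Omega'=\Phi_t^{-1}(\Omega),\qquad p_t=p\circ\Phi_t,\\
f_t=(\nabla\Phi_t)^Tf\circ\Phi_t,\qquad\mu_t=(1+Ct)(\Phi_t^{-1})_\#\mu'.
\end{gather*}
The factor $1+Ct$ ensures that the surface density does not decrease. So the energy of $(p_t,\mu_t)$ on $\Omega'$, for the force $f_t$, is at most $(1+Ct)E(p,\mu')$.

Apply Proposition \ref{construction} to these data. The difference $f-f_t$ tends to $0$ uniformly and is bounded in $C^1$, so $\langle f-f_t\rangle\to0$. We add the family of Lemma \ref{dyadic} on $X$, choosing first $\beta$ and then $t$ and $\eta$ small. For the force $f$ the compliance, divided by $r_n$, then exceeds $E(p,\mu')$ by an arbitrarily small amount. Moreover $\mu_t(X)$ plus the sizes of the auxiliary families is less than $L$.

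We may therefore complete the family to exactly $n$ balls, as follows. Add balls until the size used in each $Q_i$ tends to $\mu_t(Q_i)$. Then add balls approximating $\mu_t$ outside these cubes, and put the remaining ones anywhere. This does not increase the compliance, and the limit points of $\mu_{\Sigma_n}$ are as close to $\mu$ as we wish. A diagonal argument concludes the proof.
\end{proof}

Propositions \ref{liminf} and \ref{limsup} give the $\Gamma$-convergence. If $F(\mu)<\infty$, Proposition \ref{liminf} applied to a recovery sequence yields $p$ with $E(p,\mu)\leq F(\mu)$. This completes the proof of Theorem \ref{main}.

\section{Properties of the function $K$}\label{sec4}

The function $K$ is nonincreasing by definition. Its qualitative properties come from placing screens side by side and one behind the other.

\begin{prop}\label{convex}
We have $K(\sigma)\leq Ck_0(\sigma)$ for $\sigma\leq1$, and $K$ vanishes for large $\sigma$ (for $\sigma\geq1/2$ if $d=2$). On $(0,\infty)$ the function $K$ is convex and $1/K$ is superadditive.
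\end{prop}

\begin{proof}
Let $S$ be a horizontal unit plate. The first bound follows by repeating periodically the first family of Lemma \ref{sparse}. A screen which covers a horizontal hyperplane has permeability $0$. In the plane this can be done with density $1/2$.

Cut $S$ into two plates of areas $t$ and $1-t$, and apply Lemma \ref{flat} to them with densities $\sigma_1$ and $\sigma_2$. The fluxes add up, so the Cauchy--Schwarz inequality gives
$$K(\sigma)\leq tK(\sigma_1)+(1-t)K(\sigma_2)\qquad\text{for }\sigma>t\sigma_1+(1-t)\sigma_2.$$
Hence the right limit $K(\sigma+)$ is a convex function, and so it is continuous. By monotonicity it coincides with $K$.

Now apply Lemma \ref{flat} to two parallel copies of $S$, with $k_i>K(\sigma_i)$. A periodic flow has the same flux $\Phi$ through both, so $r\int|\nabla v|^2\geq\Phi^2(1/k_1+1/k_2)$. By the continuity of $K$ this gives $1/K(\sigma_1+\sigma_2)\geq1/K(\sigma_1)+1/K(\sigma_2)$.
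\end{proof}

The estimate from below has to hold for screens of any thickness and with any clusters. It is another application of \eqref{chain}, now at all scales.

\begin{prop}\label{lower}
For small $\sigma$ we have $K(\sigma)\geq ck_0(\sigma)$.
\end{prop}

\begin{proof}
Take a screen of density at most $\sigma$ and finite permeability $k$. Its balls form a nonempty compact subset $\Sigma$ of the cylinder $Y=(\R/\ell\Z)^{d-1}\times\R$. Let $V$ be the space of flows on $Y$ which vanish near $\Sigma$ and are constant near each end, with norm $\|\nabla v\|_2$. By \eqref{perm} and the Riesz theorem there is $u$ in the completion of $V$ such that
$$\int_Y\nabla u:\nabla v=\text{flux of }v\quad(v\in V),\qquad\int_Y|\nabla u|^2\leq k\ell^{d-1}.$$
Compactly supported flows have zero flux, so by de Rham's theorem $\Delta u=\nabla p$ in $Y\setminus\Sigma$. Let $M(x)=M_{\delta(x)/2}(x)$, computed for the periodic lift of $u$. By \eqref{interior},
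$$|\nabla u|+\delta|\nabla p|\leq CM.$$
At infinity $M^2=O(1/|x_d|)$. Hence $\nabla u\to0$ and $p$ has limits $p^\pm$ as $x_d\to\pm\infty$, uniformly.

We may assume that $p^-=1$ and $p^+=0$. If the two ends lie in different components of $Y\setminus\Sigma$, this is a choice of constants. Otherwise there is $v\in V$ equal to $e_d$ near both ends. To obtain it, cut off $e_d$ by a function of $x_d$; the resulting divergence has mean zero, and can be corrected with compact support in the common component. An integration by parts then gives $\ell^{d-1}=\int\nabla u:\nabla v=\ell^{d-1}(p^--p^+)$.

Let $a,t\geq1$ and $T(s)=a\sin(s/a)$. Integrating the last component of \eqref{chain} over $Y$ we get
$$\ell^{d-1}\sin1\leq\ell^{d-1}\big(T(1)-T(0)\big)\leq\int_Y|\mathcal R|.$$
We have $|T|\leq a$, $|T'|\leq1$, $|T''|\leq1/a$ and $M\leq a+M^2/a$. So \eqref{rest} gives
$$|\mathcal R|\leq C\,\frac at\,1_{\{\delta<2t\}}+C\,\frac{M^2}{a\delta}\,1_{\{\delta>t\}}.$$
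The set $\{\delta<2t\}$ has measure at most $C\sigma\ell^{d-1}t^d$. On $B(x,\delta(x)/2)$ the distance $\delta$ is comparable to $\delta(x)$. By Fubini's theorem we obtain
$$c\leq Ca\sigma t^{d-1}+\frac C{a\ell^{d-1}}\int_{\{\delta>t/2\}}\frac{|\nabla u|^2}\delta.$$
Choose $a=c_1/(\sigma t^{d-1})$, with $c_1$ so small that the first term on the right is at most $c/2$. This is allowed for $1\leq t\leq t_\sigma=(c_1/\sigma)^{1/(d-1)}$, and it gives
$$\frac1{\ell^{d-1}}\int_{\{\delta>t/2\}}\frac{|\nabla u|^2}\delta\geq\frac c{\sigma t^{d-1}}.$$
Integrating in $t$ we find $2k\geq c\sigma^{-1}\int_1^{t_\sigma}t^{1-d}dt$. For small $\sigma$ the right-hand side is at least $ck_0(\sigma)$.
\end{proof}

The results of this section add up to the following statement.

\begin{teo}\label{teoK}
The function $K:(0,\infty)\to[0,\infty)$ is convex and $1/K$ is superadditive. There is $\sigma_*\in(0,\infty)$, with $\sigma_*\leq1/2$ if $d=2$, such that $K$ is strictly decreasing on $(0,\sigma_*]$ and zero on $[\sigma_*,\infty)$. For small $\sigma$,
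$$ck_0(\sigma)\leq K(\sigma)\leq Ck_0(\sigma).$$
The limit $\kappa=\lim_{\sigma\to0}1/(\sigma K(\sigma))$ exists. It is zero if $d=2$, and positive and finite if $d\geq3$.
\end{teo}

\begin{proof}
A nonnegative convex function which eventually vanishes is strictly decreasing where it is positive. So only the existence of the limit remains. Let $R=1/K$. Superadditivity and monotonicity give $R(\sigma_0)\geq\lfloor\sigma_0/\sigma\rfloor R(\sigma)$. Hence $\limsup_{\sigma\to0}R(\sigma)/\sigma\leq\inf_{\sigma_0>0}R(\sigma_0)/\sigma_0$.
\end{proof}

\section{The case of larger balls}\label{sec5}

When $nr_n^{d-1}\to\infty$ there are enough balls to divide $\Omega$ into many closed cells. In each cell the constant part of $f$ is balanced by the pressure, and only its curl does work. The problem becomes local, and Theorem \ref{main} provides its cell formula.

Let $I=(-1/2,1/2)^d$. For a $d\times d$ matrix $A$, let $m(A,L)$ be the minimum of $F$ on $\M_L$ for $\Omega=I$ and $f(y)=Ay$. By Theorem \ref{main} it is the limit, as $r\to0$, of the least value of $\CC(\Sigma,Ay,I)/r$ among families of size at most $L$. It is nonincreasing in $L$ and $2$-homogeneous in $A$, and it depends only on the skew part of $A$.

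\begin{teo}\label{large}
The limit $\vartheta(A)=\lim_{L\to\infty}L^3m(A,L)$ exists. It is a continuous function of $A$, positive unless $A$ is symmetric. If $nr_n^{d-1}\to\infty$ and $nr_n^d\to0$, then
\begin{equation}\label{largelimit}
\lim_nn^3r_n^{3d-4}\min_{\Sigma\in\A(n,r_n)}\CC(\Sigma,f,\Omega)=\Big(\int_\Omega\vartheta(\nabla f)^{1/4}\Big)^4.
\end{equation}
If moreover $\curl f\not\equiv0$ in $\Omega$, the empirical probability measures of the optimal centres converge to the probability measure on $\Omega$ with density proportional to $\vartheta(\nabla f)^{1/4}$. For $d=2,3$ we have $\vartheta(\nabla f)=c_d|\curl f|^2$ with $c_d>0$.
\end{teo}

\begin{proof}
By \eqref{dyadic2}, for small $r$ there is a family $\Sigma_0$, of size at most $C_0=C_0(d)$ and covering $\partial I$, such that
\begin{equation}\label{perturb}
\CC(\Sigma\cup\Sigma_0,g+g',I)^{1/2}\leq\CC(\Sigma,g,I)^{1/2}+C\sqrt r\,\Lip(g')
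\end{equation}
for all $\Sigma$, $g$ and $g'$.

We shall often rescale a cube $Q$, with centre $x$ and side $\ell$, to $I$. The radius becomes $r/\ell$, sizes are divided by $\ell^{d-1}$, and we take as force $(f(x+\ell y)-f(x))/\ell$. The ratio of compliance to radius is then divided by $\ell^{d+3}$. Note also that the compliance of a domain is at least the sum of the compliances of disjoint cubes contained in it. It is at most the corresponding sum for a grid of cubes which covers the domain, if their boundaries are covered by balls.

\emph{The function $\vartheta$.} Cut $I$ into $k^d$ cubes, and use in each an optimal family together with $\Sigma_0$. This gives $m(A,k(L+C_0))\leq k^{-3}m(A,L)$. It follows that the limit $\vartheta(A)$ exists and that
\begin{equation}\label{infformula}
\vartheta(A)=\inf_{L>0}(L+C_0)^3m(A,L).
\end{equation}
Since $m(A,C_0)\leq C|A|^2$, it also follows that $L^3m(A,L)\leq C|A|^2$ for $L\geq2C_0$. Taking the union of two families of sizes $L$ and $tL$, we get
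$$(1+t)^{-3/2}\vartheta(A+B)^{1/2}\leq\vartheta(A)^{1/2}+Ct^{-3/2}|B|\qquad(t>0),$$
so $\vartheta$ is continuous.

If a family has size at most $k$, at least half of the $k^d$ cubes meet a subfamily of rescaled size at most $2^{d+1}$. Hence $k^3m(A,k)\geq m(A,2^{d+1})/2$. By Theorem \ref{minimizers} this is positive if $A$ is not symmetric.

\emph{Lower bound.} Put $L_n=nr_n^{d-1}$, so that $n^3r_n^{3d-4}=L_n^3/r_n$. Fix $N>0$ and let $\ell=N/L_n$. Then $\ell\to0$ and $r_n/\ell\to0$. Let $\Sigma_n\in\A(n,r_n)$ have empirical probability measures converging to $\mu$. By averaging over translations, choose a grid of cubes $Q_i$, of side $\ell$ and centres $x_i$, whose faces meet only $o(n)$ balls. Let $l_i$ be the rescaled size of the family of balls meeting $Q_i$. We claim that, uniformly over the cubes in $\Omega$,
$$\frac{\CC(\Sigma_n,f,Q_i^\circ)}{r_n\ell^{d+3}}\geq\frac{\vartheta(\nabla f(x_i))}{(l_i+2C_0+1)^3}-o(1).$$
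It is enough to check this along sequences of cubes for which $\nabla f(x_i)\to A$ and $l_i\to l$. The case $l=\infty$ is trivial. Otherwise the rescaled force differs from $Ay$ by a field with Lipschitz constant $o(1)$. By \eqref{perturb} the lower limit of the left-hand side is at least $m(A,l+C_0+1)$, and \eqref{infformula} gives the claim.

For an open set $U\subset\Omega$ we have $\sum_{Q_i\subset U}\ell^dl_i\leq N\mu(\overline U)+o(1)$. Sum over the cubes, use H\"older's inequality, and let $n\to\infty$ and then $N\to\infty$. For finitely many disjoint open sets $U_j\subset\Omega$ we obtain
\begin{equation}\label{localized}
\liminf_n\frac{L_n^3}{r_n}\,\CC(\Sigma_n,f,\Omega)\geq\sum_j\frac{\big(\int_{U_j}\vartheta(\nabla f)^{1/4}\big)^4}{\mu(\overline{U_j})^3},
\end{equation}
with $0/0=0$. The choice $U_1=\Omega$ gives one inequality in \eqref{largelimit}.

\emph{Upper bound.} Let $\varrho>0$ be continuous on $X$ with $\int_\Omega\varrho<1$. In each cube $Q_i$ meeting $\Omega$, use the best family among those which, after rescaling, contain $\Sigma_0$ and have size at most $N\varrho(x_i)+C_0+1$. For $N$ large, and then $n$ large, this requires fewer than $n$ balls.

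Let $h_n$ be the function equal on $Q_i$ to the compliance of that cube divided by $r_n\ell^{d+3}$. By \eqref{perturb}, $h_n$ is bounded and $\limsup_nh_n(x)\leq m(\nabla f(x),N\varrho(x))$. The total compliance, multiplied by $L_n^3/r_n$, is at most $N^3\int h_n$. Apply Fatou's lemma for bounded functions, first as $n\to\infty$ and then as $N\to\infty$. This gives the upper bound $\int_\Omega\vartheta(\nabla f)\varrho^{-3}$. Take $\varrho$ proportional to $\vartheta(\nabla f)^{1/4}+\ve$, with integral $1-\ve$, and let $\ve\to0$. We obtain \eqref{largelimit}.

\emph{The limit density.} Let $\mu_*$ be the probability measure in the statement, and let $\mu$ be a limit point for optimal families. Let $Z$ be an open box with $\mu(\partial Z)=0$, and put $a=\mu_*(Z)$ and $b=\mu(Z)$. Using \eqref{localized} with $\Omega\cap Z$ and $\Omega\setminus\overline Z$ we get
$$\frac{a^4}{b^3}+\frac{(1-a)^4}{(1-b)^3}\leq1.$$
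By strict convexity $a=b$, and so $\mu=\mu_*$.

Finally, \eqref{largelimit} for a ball and a linear force shows that $\vartheta(RAR^T)=\vartheta(A)$ for orthogonal $R$. For $d=2,3$, skew matrices of the same norm are orthogonally conjugate. This gives the last claim.
\end{proof}

We conclude with the volume constraint $r_n=\alpha n^{-1/d}$ considered in \cite{BSV}.

\begin{cor}
Let $\curl f\not\equiv0$ in $\Omega$. As $\alpha\to0$, both the lower and the upper limit in $n$ of
$$\alpha^{3d-4}\,n^{4/d}\min\left\{\CC(\Sigma,f,\Omega):\Sigma\in\A(n,\alpha n^{-1/d})\right\}$$
tend to the positive number in \eqref{largelimit}. In particular, for every small $\alpha$ the least compliance has order $n^{-4/d}$. On the other hand, for large $n$, every family whose centres are at mutual distance at least $3\alpha n^{-1/d}$ has compliance at least $c(\alpha)n^{-2/d}$.
\end{cor}

\begin{proof}
If the first claim failed along some $\alpha_j\to0$, we could choose $n_j$ with $\alpha_j^{d-1}n_j^{1/d}\to\infty$ and contradict \eqref{largelimit}.

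For the last claim, fix a compactly supported flow $v$ in $\Omega$ with $\int f\cdot v=1$, and let $r=\alpha n^{-1/d}$. Cut $v$ off near each ball, and correct the divergence in the annulus $\{r<|y-x_i|<3r/2\}$. These annuli are disjoint, so the new flow $v_n$ satisfies $\int|\nabla v_n|^2\leq C(1+nr^{d-2})$. Each modification is a flow supported in a ball of radius $3r/2$, with $L^1$ norm $O(r^d)$, and constant forces do no work on it. So $\int f\cdot v_n=1+O(nr^{d+1})\to1$. Testing with $v_n$ gives the bound.
\end{proof}

\end{document}
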